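# Compact Specifications of Learnwares Attain the Optimal Privacy–Identification Trade-off Without Secrets or Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware dock identifies helpful models by comparing published specifications. The existing intrinsic privacy guarantee for *Parameter Vector* (PAVE) specifications requires a hidden random factor and restrictive conditions on fine-tuning, and it gives no bound on identification quality. In this paper, we determine the optimal trade-off between privacy and identification when all shared randomness is public. We assume only that one record changes a matching score by at most $\gamma$. The parameter vectors themselves may be unstable. First, we show that every $b$-bit specification scheme can be re-encoded, with the same size and dock rule and with no private randomness, so that its disclosure and amplification risks are at most $\eta$. The additional error is $O(b\gamma/\eta^2)$. Second, for PAVE scores in a dock of $J$ learnwares, we obtain identification regret $O((\gamma\log J/\eta^2)^{1/3})$ in every dimension, both without noise and under Rényi differential privacy. Third, we prove that both bounds are optimal up to constants for datasets of $n$ records and $\gamma=1/n$, even against specifications of unlimited size. The results are information-theoretic, and we do not claim efficient encoders.

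## 1 Introduction

Model reuse requires a way to tell which existing model suits a new task. In the learnware paradigm [Zhou, 2016], each developer publishes a model together with a short specification. A user submits a specification of her task, and the dock compares it with those it holds. The paradigm rests on the expectation that a small summary can support identification while revealing little about any record.

PAVE [Shi et al., 2026] builds the summary from the parameter update produced by fine-tuning, and matches updates by cosine similarity. Recently, Lei et al. [2026] formalized two risks of publishing it: what it discloses alone, and how much it strengthens attacks on the accompanying model. They proved that compact PAVE is differentially private without added noise under four conditions. The random factor must be hidden, the training query must not depend on that factor, the query must lie in a fixed subspace, and its covariance must be stable and nondegenerate.

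These conditions leave the main question open. Comparable specifications must use the same factor, so a participant who computes one locally knows it. Fine-tuning can also turn a change of one record into a large movement of the parameter vector. Finally, the accuracy that privacy must cost has not been quantified. We therefore ask: *how well can an open dock identify models at a given risk, and is compactness enough to attain that performance?*

In this work, we answer both parts under a condition on the matching scores alone. The main contributions are the following.

- **Compactness yields privacy.** Every $b$-bit scheme for a $\gamma$-stable score has a noise-free re-encoding with both risks at most $\eta$ and additional error at most $26b\gamma/\eta^2$. The guarantee allows any released model and any number of colluding participants.
- **PAVE needs only stable scores.** For arbitrary fine-tuning with $\gamma$-stable cosine scores, regret $O((\gamma\log J/\eta^2)^{1/3})$ is attainable without noise. The same rate is attainable under Rényi differential privacy. Score stability is necessary, up to approximation.
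- **Both rates are optimal.** For $\gamma=1/n$, the minimax identification regret is
$$\Theta\Big(\min\Big\{1,\Big(\frac{\log J}{n\eta^2}\Big)^{1/3}\Big\}\Big).$$
The lower bound assumes only small disclosure risk. It therefore also covers mechanisms that publish a few records in the clear.

## 2 Preliminaries and Methodology

In this section, we describe specification schemes and state the two risks for an open dock.

### 2.1 Specification Schemes

A developer holds a dataset $D$ and a user holds a dataset $E$. Each has $n$ records from a countable domain. We write $D\sim D'$ when two datasets differ in one record. A *score* $s(D,E)\in[-1,1]$ measures how well the learnware fits the task. A *cosine score* has the form
$$s(D,E)=\langle u(D),v(E)\rangle,$$
where $u,v$ are arbitrary maps to unit vectors of some $\mathbb R^d$. For PAVE, they are the normalized fine-tuning updates, with training seeds held fixed.

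**Definition 2.1 (Score stability).** *A score is $\gamma$-stable if replacing one record of either dataset changes it by at most $\gamma$.*

This is weaker than stability of the vectors. If both sides use normalized sign updates and one record flips a $\gamma/2$ fraction of the signs, the score is $\gamma$-stable while the vector moves by $\sqrt{2\gamma}$. Movement orthogonal to all vectors of the other side is not restricted at all.

**Submitting stage.** A *scheme* has a public seed $\omega$, drawn independently of the data, which contains all shared randomness. The developer publishes $R=M(\omega,D)$.

**Deploying stage.** The user submits $R'=M'(\omega,E)$, and the dock computes an estimate $g(\omega,R,R')\in[-1,1]$. Its error is
$$\mathrm{err}=\sup_{D,E}\mathbb E\,|g-s(D,E)|.$$
With $J\ge2$ learnwares, the dock selects an index $\hat\jmath$ from the seed and all specifications. Its *identification regret* is
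$$\mathrm{Reg}_J=\sup_{D_1,\dots,D_J,E}\mathbb E\Big[\max_j s(D_j,E)-s(D_{\hat\jmath},E)\Big].$$
Our schemes select the largest estimate. Our lower bounds allow any selection rule.

Encoders may use independent private coins. A scheme is *noise-free* if they use none. It has *size $b$* if each specification takes at most $2^b$ values, where $b\ge1$.

### 2.2 Formalization of Risks in an Open Dock

We use the advantage-style risks of Lei et al. [2026] and give the seed to the adversary. For a view $V$, the optimal advantage $\mathrm{Adv}^\star(V;D,D')$ is the total variation (TV) distance between its laws under $D$ and $D'$.

**(i) Disclosure risk** is $\sup_{D\sim D'}\mathrm{Adv}^\star((\omega,R);D,D')$.

**(ii) Amplification risk** for a view $H$ is
$$\sup_{D\sim D'}\big[\mathrm{Adv}^\star((\omega,H,R);D,D')-\mathrm{Adv}^\star((\omega,H);D,D')\big].$$
The view $H$ may depend arbitrarily on the data and the seed, but not on this encoder's private coins. It can include a non-private model and everything held by other participants.

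**Lemma 2.2.** *For every such $H$, amplification risk is at most disclosure risk.*

We say that a scheme has *risk $\eta$* if both encoders have disclosure risk at most $\eta$.

We also consider differential privacy (DP) of the pair $(\omega,R)$. This pair satisfies $(q,\rho)$-RDP if its order-$q$ Rényi divergence between neighbouring datasets is at most $\rho$ [Mironov, 2017]. A $(2,\rho)$-RDP scheme has risk $\sqrt{\rho/2}$ by Pinsker's inequality, and an $(\varepsilon,\delta)$-DP scheme has risk $\varepsilon+\delta$. A lower bound for risk therefore applies to both notions.

## 3 Privacy Guarantees for Compact Specifications

In this section, we first treat arbitrary compact schemes and then specialize to PAVE. Throughout, $c$ and $C$ are positive absolute constants. All proofs are in Section 7.

**Theorem 3.1 (Noise-free re-encoding).** *Consider a scheme of size $b$ for a $\gamma$-stable score. Let $0<\eta\le1$ and $\alpha=26b\gamma/\eta^2$. There is a noise-free scheme, with an enlarged public seed and the same size and dock rule, such that:*

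1. *any fixed pair of neighbouring datasets receives identical specifications with probability at least $1-\eta$, so both risks are at most $\eta$;*
2. *the error increases by at most $\alpha$.*

*More generally, fix a nondecreasing $\varphi:\mathbb R\to\mathbb R$. In place of (2), the new estimate $\tilde g$ can be made to satisfy*
$$\sup_{D,E}\mathbb E\,\varphi(|\tilde g-s|-\alpha)\le\sup_{D,E}\mathbb E\,\varphi(|g-s|).\tag{1}$$

**Remark 3.2.** The original encoder may be arbitrarily unstable. The new encoder considers all message distributions that are accurate enough against every possible partner, and takes one of nearly maximum entropy. Neighbouring datasets have almost the same accuracy constraints. Their distributions can therefore be far apart only if relaxing the tolerance by $2\gamma$ gains much entropy, and only $b$ bits are available to gain.

We apply the theorem to $\mathrm{sign}(\mathbf Au)$ with a public Gaussian matrix $\mathbf A$, the sketch of Charikar [2002].

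**Theorem 3.3 (Noise-free identification with PAVE scores).** *Let $s$ be a $\gamma$-stable cosine score, let $0<\eta\le1$, and suppose $\tau=(\gamma\log J/\eta^2)^{1/3}\le1$. There is a noise-free scheme of size $\lceil\tau^{-2}\log J\rceil$ with risk $\eta$ and $\mathrm{Reg}_J\le C\tau$.*

Lei et al. [2026, Proposition 3.7] show that the exact real-valued sketch loses all privacy when its factor is published. Theorem 3.3 shows that a different encoding avoids this obstruction without noise.

**A differentially private variant.** Small risk still permits a rare complete disclosure, which RDP controls more tightly. For cosine scores, RDP costs only a constant factor in regret.

> **Algorithm 1: Score-Stabilized PAVE**
>
> **Input:** rank $r$, tolerance $\alpha$, and a public $\mathbf A\in\mathbb R^{r\times d}$ with i.i.d. $\mathcal N(0,1/r)$ entries.
>
> 1. The developer finds the minimizer $\hat u(D)$, over the unit ball, of $\sup_E|\langle x,v(E)\rangle-s(D,E)|+\alpha\|x\|^2$.
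> 2. The user finds the minimizer $\hat v(E)$, over the unit ball, of $\sup_D|\langle\hat u(D),y\rangle-s(D,E)|+\alpha\|y\|^2$.
> 3. They release $R=\mathbf A\hat u+N$ and $R'=\mathbf A\hat v+N'$, with independent private $N,N'\sim\mathcal N(0,I_r/r)$.
> 4. The dock returns $\langle R,R'\rangle$, clipped to $[-1,1]$.

The suprema range over all possible datasets, so neither party needs the other's data.

**Theorem 3.4 (DP identification with PAVE scores).** *Let $s$ be a $\gamma$-stable cosine score, let $0<\rho\le1$, and suppose $\tau=(\gamma\log J/\rho)^{1/3}\le1$. Run Algorithm 1 with $r=\lceil\tau^{-2}\log J\rceil$ and $\alpha=4r\gamma/\rho$. Each release, together with $\mathbf A$, satisfies $(2,\rho)$-RDP, and $\mathrm{Reg}_J\le C\tau$.*

*For $\varepsilon\le1$ and $\delta\le1/e$, the choice $\rho=\varepsilon^2/(2\log(1/\delta))$ gives $(\varepsilon,\delta)$-DP whenever $r\ge2\log(1/\delta)$.*

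## 4 Trade-off Analysis

We now show that the guarantees of Section 3 are optimal and that their assumption is needed.

### 4.1 Optimal Identification Regret

**Theorem 4.1 (Lower bound for identification).** *Let $n\ge C$, $2\le J\le e^{n/4}$ and $0<\eta\le c$. There is a $(1/n)$-stable cosine score on datasets of $n$ records for which every scheme of risk $\eta$ has*
$$\mathrm{Reg}_J\ge c\min\Big\{1,\Big(\frac{\log J}{n\eta^2}\Big)^{1/3}\Big\}.$$
*This holds for specifications of any size, even if the developers give the dock their entire datasets.*

Together with Theorems 3.3 and 3.4, this determines the minimax regret for three classes: noise-free schemes of risk $\eta$, all schemes of risk $\eta$, and $(2,\eta^2)$-RDP schemes. The three rates agree up to constants.

**Remark 4.2.** The main obstacle is that an encoder of risk $\eta$ may publish $\eta n$ random records. Our instance makes such records useless by secret-sharing a matrix across two incoherent bases. An uncertainty principle shows that an encoder stable in both bases is also stable under small Gaussian rotations. Its output then mostly identifies a set of large Gaussian measure, which says too little about the helpful learnware.

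### 4.2 Optimality of the Re-encoding

**Theorem 4.3 (Lower bound for compact schemes).** *Let $n,b\ge C$ and $0<\eta\le c$. There is a $(1/n)$-stable score with a scheme of size $b$ and error $e_0$ such that every scheme of risk $\eta$, of any size, has error at least*
$$e_0+c\min\{1,\ b/(n\eta^2)\}.$$

Thus private noise, longer messages and a different dock rule cannot improve Theorem 3.1 by more than a constant.

### 4.3 The Role of Score Stability

**Proposition 4.4 (Stability is necessary and sufficient).** *If a score has a scheme of risk $\eta$ and error $e_0$, it is uniformly within $e_0$ of a $2\eta$-stable score. Conversely, suppose a cosine score is uniformly within $e_0$ of a $\gamma$-stable score. Then for every $0<\eta\le1$ it has a noise-free scheme of risk $\eta$ and error at most $2e_0+C(\gamma/\eta^2)^{1/3}$.*

Hence a sequence of PAVE scores can be estimated with vanishing error and risk exactly when it is within $o(1)$ of an $o(1)$-stable sequence.

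Stronger assumptions permit better rates. If the vectors themselves move by only $O(1/n)$, steps 3 and 4 of Algorithm 1 alone give regret $O(\sqrt{\log J}/(n\eta))$ with a suitable rank. Theorem 4.1 concerns the worst parameter maps with stable scores. Its hard instance is constructed for the proof and does not come from a particular network.

## 5 Related Work

Learnware privacy was studied for reduced-set specifications by Lei et al. [2024] and for PAVE by Lei et al. [2026], whose risks we adopt. Guarantees from hidden Gaussian projections appear in Blocki et al. [2012], Lev et al. [2025] and Hu et al. [2026]. Kenthapadi et al. [2013] add noise to a public projection of a vector with small sensitivity. Step 3 of Algorithm 1 is their mechanism, and steps 1 and 2 remove the need for that sensitivity assumption.

The closest general connection between compactness and privacy is due to McGregor et al. [2010]. They make *deterministic* two-party protocols private, at an error proportional to communication times rounds. Theorem 3.1 handles randomized sketches, which dimension-free cosine matching requires, under the weaker requirement of small risk. They also prove a lower bound for binary inner products, which is $\tilde\Omega(n^{-1/2})$ in our normalization. It allows interaction but requires $\delta=o(1/n)$. For published specifications, we obtain the optimal rate $n^{-1/3}$ over all stable cosine scores, even when $\delta$ is a small constant.

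Our proofs use several known ideas. Strong convexity as a source of stability is classical [Bousquet and Elisseeff, 2002]. Correlated sampling [Kleinberg and Tardos, 2002] has been used to turn TV stability into identical outputs [Kalavasis et al., 2023]. Our two-basis construction is inspired by Kashin [1977] and Donoho and Stark [1989], and the rotation argument is due to Kindler and O'Donnell [2012]. Bounds on the Fisher information of a quantization cell appear in Barnes et al. [2020]. Aras et al. [2019] pass from Fisher information to mutual information through log-Sobolev inequalities.

## 6 Concluding Remarks

This paper determines the minimax privacy–identification trade-off for stable PAVE scores in an open dock, and shows that it is attained without secrets or private noise. More generally, every compact scheme for a stable score can be given small risk, at an optimal cost that is linear in its size.

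Two limitations remain. Our encoders optimize against all possible partners, so efficient versions will need additional structure. The guarantees also average over a seed drawn independently of the data, and do not cover records chosen after seeing it.

## 7 Proofs

We first collect standard facts and prove the upper bounds. We then establish a geometric lemma, construct one hard instance, and derive both lower bounds from it.

### 7.1 Notation and Auxiliary Facts

Logarithms are natural. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For $h\ge0$, let $\mathrm{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$.

Let $X,\tilde X$ be independent standard Gaussian vectors, and put $X_\phi=X\cos\phi+\tilde X\sin\phi$ for $0\le\phi\le\pi/2$. We use the following facts [Janson, 1997, Chapters 4–5; Boucheron et al., 2013, Chapters 4–5].

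- **(F1) Hermite decomposition.** Identify the degree-$j$ component of a function $F$ with a symmetric $j$-tensor. For an orthogonal projection $P$, the map $F\mapsto\mathbb E[F\mid PX]$ acts on this component as $P^{\otimes j}$. The map $F\mapsto\mathbb E[F(X_\phi)\mid X]$ multiplies it by $\cos^j\phi$.
- **(F2) Hypercontractivity.** A set $S$ of Gaussian measure $p$ satisfies $\Pr[X\in S,\,X_\phi\in S]\le p^{2/(1+\cos\phi)}=p^{1+\tan^2(\phi/2)}$.
- **(F3) Log-Sobolev inequality and concentration.** For a $\kappa$-Lipschitz function $\xi$, we have $\mathrm{Ent}(\xi^2)\le2\mathbb E\|\nabla\xi\|^2$ and $\Pr[\xi>\mathbb E\xi+t]\le e^{-t^2/(2\kappa^2)}$.
- **(F4) Entropy inequality.** On any probability space, $\mathbb E[h\psi]\le\mathrm{Ent}(h)+\mathbb Eh\cdot\log\mathbb Ee^\psi$ for $h\ge0$ and bounded $\psi$.

**Lemma 7.1 (Correlated sampling; standard).** *Let $\{P_x\}$ have densities $p_x$ with respect to one $\sigma$-finite measure $\mu$. There are a random countable list $\zeta$ and an index map $f_\zeta(x)\in\mathbb N$ such that the entry selected for $x$ has law $P_x$ and*
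$$\Pr[f_\zeta(x)\ne f_\zeta(x')]\le2\,\mathrm{TV}(P_x,P_{x'}).$$

*Proof.* Take a Poisson process of points $(y,h,t)$, with $h,t\ge0$ and intensity $\mu\times dh\times dt$. Among points with $h<p_x(y)$, select the one with least $t$. Its coordinate $y$ has law $P_x$. The first point under either of two density graphs lies under both with probability $(1-\mathrm{TV})/(1+\mathrm{TV})$. ∎

*Proof of Lemma 2.2.* Given the dataset and $\omega$, the variables $H$ and $R$ are independent. Total variation is subadditive over products. Average this inequality over $\omega$, whose law does not depend on the dataset. ∎

### 7.2 Proof of the Re-encoding Theorem

We prove Theorem 3.1 in the form (1). The statement about error is the case $\varphi(x)=x$. Let $\beta$ be the right side of (1), and put $T=\lceil12b/\eta^2\rceil\le13b/\eta^2$.

A *kernel* $p$ measurably assigns a distribution $p(\cdot\mid\omega)$ on developer messages to each seed. Its entropy $\mathcal H(p)\in[0,b\log2]$ is the Shannon entropy averaged over $\omega$. For an integer $t\ge0$, let $\mathcal K_D(t)$ consist of the kernels for which $R\sim p(\cdot\mid\omega)$ satisfies
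$$\mathbb E\,\varphi\big(|g(\omega,R,M'(\omega,E))-s(D,E)|-t\gamma\big)\le\beta\qquad\text{for all }E.$$
These sets are convex, increase with $t$, and contain the original kernel for $D$. Score stability gives
$$\mathcal K_D(t)\subseteq\mathcal K_{D'}(t+1)\qquad\text{whenever }D\sim D'.\tag{2}$$
Let $V_D(t)$ be the supremum of $\mathcal H$ on $\mathcal K_D(t)$. Choose $p_{D,t}\in\mathcal K_D(t)$ with entropy at least $V_D(t)-b/(10T)$.

Fix $D\sim D'$ and $1\le t\le T$, and write $p=p_{D,t}$ and $p'=p_{D',t}$. By (2), both kernels lie in $\mathcal K_D(t+1)$, and so does their midpoint $\bar p$. Also by (2), both have entropy at least $V_D(t-1)-b/(10T)$. Pinsker's inequality gives
$$\begin{aligned}\tfrac12\mathbb E_\omega\mathrm{TV}(p,p')^2&\le\tfrac12\mathbb E_\omega\big[\mathrm{KL}(p\|\bar p)+\mathrm{KL}(p'\|\bar p)\big]\\&=\mathcal H(\bar p)-\tfrac12\mathcal H(p)-\tfrac12\mathcal H(p')\\&\le V_D(t+1)-V_D(t-1)+\frac b{10T}.\end{aligned}$$
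The differences of $V_D$ sum to at most $2b\log2$. For $t$ uniform on $\{1,\dots,T\}$, it follows that
$$\mathbb E_{t,\omega}\mathrm{TV}(p,p')^2\le3b/T\le\eta^2/4.$$

Add $t$ and the randomness of Lemma 7.1 to the public seed. The new developer encoder outputs the correlated sample from $p_{D,t}(\cdot\mid\omega)$. It is deterministic given the seed, and its outputs on $D$ and $D'$ differ with probability at most $2\mathbb E\,\mathrm{TV}\le\eta$. Since $t\le T$, the resulting estimate satisfies $\mathbb E\varphi(|g-s|-T\gamma)\le\beta$.

Now hold this encoder fixed, and repeat the construction for the user with $\varphi(\cdot-T\gamma)$ in place of $\varphi$. The total shift is $2T\gamma\le\alpha$. ∎

### 7.3 Proofs of the PAVE Guarantees

**The sign sketch.** Let $\mathbf A$ have $b$ independent Gaussian rows. Each coordinate of $\mathrm{sign}(\mathbf Au)$ differs from that of $\mathrm{sign}(\mathbf Av)$ with probability $\arccos\langle u,v\rangle/\pi$. Let $\hat p$ be the fraction that differ, and put $g=\cos(\pi\hat p)$. The binomial variance and Hoeffding's lemma give, for $\lambda>0$,
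$$\mathbb E|g-\langle u,v\rangle|\le\frac\pi{2\sqrt b},\qquad\mathbb Ee^{\lambda|g-\langle u,v\rangle|}\le2e^{\lambda^2\pi^2/(8b)}.\tag{3}$$

*Proof of Theorem 3.3.* Apply Theorem 3.1 to the sign sketch with $\varphi(x)=e^{\lambda x}$ and $\lambda=\sqrt{b\log J}$. Write $s_j=s(D_j,E)$ and let $\tilde g_j$ be its new estimate. Jensen's inequality, (1) and (3) give
$$\mathbb E\max_j|\tilde g_j-s_j|\le\frac{26b\gamma}{\eta^2}+\frac{\log(2J)}\lambda+\frac{\lambda\pi^2}{8b}.$$
For $b=\lceil\tau^{-2}\log J\rceil$, each term is $O(\tau)$. The regret is at most twice the left side. ∎

*Proof of Proposition 4.4.* For a scheme of risk $\eta$, the function $(D,E)\mapsto\mathbb Eg$ is $2\eta$-stable because $|g|\le1$. It is within $e_0$ of $s$.

Conversely, let $\tilde s$ be the $\gamma$-stable approximation. By (3), the sign sketch estimates $\tilde s$ with error at most $e_0+\pi/(2\sqrt b)$. Apply Theorem 3.1 to $\tilde s$ with $b=\lceil(\eta^2/\gamma)^{2/3}\rceil$, and add $e_0$ to return to $s$. This proves the claim for $\gamma\le\eta^2$. Otherwise a constant estimate suffices. ∎

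*Proof of Theorem 3.4.* Let $\Psi_D$ be the objective in step 1. Comparing $\hat u(D)$ with $u(D)$ shows that $|\langle\hat u,v\rangle-s|\le\alpha$. Comparing $\hat v(E)$ with $v(E)$ then shows that $|\langle\hat u,\hat v\rangle-s|\le2\alpha$.

For $D\sim D'$, put $\Delta=\hat u(D)-\hat u(D')$. Strong convexity gives
$$\Psi_D(\hat u(D'))\ge\Psi_D(\hat u(D))+\alpha\|\Delta\|^2.$$
Add the same inequality with $D$ and $D'$ exchanged, and use $|\Psi_D-\Psi_{D'}|\le\gamma$. This yields $\|\Delta\|^2\le\gamma/\alpha=\rho/(4r)$. The same argument applies to $\hat v$.

Given $\mathbf A$, the two releases are Gaussians with covariance $I_r/r$ and mean difference $\mathbf A\Delta$. The order-$q$ divergence $D_q$ of the joint release therefore satisfies
$$e^{(q-1)D_q}=\mathbb E\,e^{q(q-1)r\|\mathbf A\Delta\|^2/2}=\big(1-q(q-1)\|\Delta\|^2\big)^{-r/2}.$$
Hence $D_q\le q\rho/4$ whenever $q(q-1)\rho\le2r$, which includes $q=2$. For the last claim, take $q=1+2\log(1/\delta)/\varepsilon$. The condition on $q$ holds, and $D_q+\log(1/\delta)/(q-1)\le\varepsilon$. This implies $(\varepsilon,\delta)$-DP [Mironov, 2017].

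Finally, $\langle R,R'\rangle$ is an average of $r$ independent products of centered Gaussians with variances at most $2$ and covariance $\langle\hat u,\hat v\rangle$. Since $r\ge\log J$, Bernstein's inequality bounds the expected maximum deviation over $J$ learnwares by $C\sqrt{\log J/r}=O(\tau)$. Also $\alpha=O(\tau)$, and the regret bound follows. ∎

### 7.4 Stability in Two Bases Forces Large Cells

For an orthogonal $O\in\mathbb R^{m\times m}$, let $W=[I,\ O]$, with unit columns $w_1,\dots,w_{2m}$.

**Lemma 7.2 (Tensor uncertainty principle).** *For every $m$ there is an orthogonal $O$ such that, for all $j\ge1$,*
$$\sum_{i=1}^{2m}\Big(I-(I-w_iw_i^\top)^{\otimes j}\Big)\succeq c\min\{j,m\}\,I.$$

*Proof.* We first find $O$ such that every $\ell\times\ell$ submatrix satisfies
$$\|O_{S,S'}\|\le\sqrt{32x\log(9e/x)},\qquad x=\ell/m.\tag{4}$$
For Haar-random $O$ and fixed unit vectors $y,z$, we have $\Pr[|y^\top Oz|>t]\le2e^{-mt^2/2}$. The norm of a submatrix is at most twice the maximum of $|y^\top Oz|$ over two $1/4$-nets, each of size at most $9^\ell$. Take $t^2=8x\log(9e/x)$ and use $\binom m\ell\le(e/x)^\ell$. The total failure probability is at most $\sum_{\ell\ge1}2(9e)^{-2\ell}<1$, so such an $O$ exists.

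Choose $c_0\in(0,1)$ so that the right side of (4) is at most $(x/e)^{1/4}$ for $x\le c_0$. Split the sum in the lemma as $N_1+N_2$, according to the two bases. The operator $N_1$ is diagonal. Its eigenvalue on $e_{i_1}\otimes\cdots\otimes e_{i_j}$ is the number of distinct indices in the tuple. The operator $N_2$ is its conjugate by $O^{\otimes j}$.

Put $\ell=\lfloor\min\{j/8,c_0m\}\rfloor$. It suffices to show that $N_1+N_2\succeq\frac{\ell+1}2I$. This is clear for $\ell=0$, since $N_1\succeq I$.

For $\ell\ge1$, let $\Pi_1$ project onto the tuples with at most $\ell$ distinct indices, and let $\Pi_2$ be its conjugate by $O^{\otimes j}$. Assign each such tuple to one $\ell$-set containing its indices. This divides $\Pi_1O^{\otimes j}\Pi_1$ into a $\binom m\ell\times\binom m\ell$ array of blocks. Each block is a submatrix of some $(O_{S,S'})^{\otimes j}$. With $x=\ell/m$, and using $j\ge8\ell$, we obtain
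$$\|\Pi_1\Pi_2\|\le(e/x)^\ell(x/e)^{j/4}\le(x/e)^\ell\le\tfrac12.$$
Orthogonal projections satisfy $\|\Pi_1+\Pi_2\|\le1+\|\Pi_1\Pi_2\|$. Therefore
$$N_1+N_2\succeq(\ell+1)(2I-\Pi_1-\Pi_2)\succeq\tfrac{\ell+1}2I.\qquad∎$$

Fix this $O$ from now on. For independent standard Gaussian matrices $X,\tilde X\in\mathbb R^{m\times k}$, let $X^{(i)}=X+w_iw_i^\top(\tilde X-X)$. For a measurable $f:\mathbb R^{m\times k}\to\mathbb N$, define
$$\mathrm{Inf}(f)=\frac1{2m}\sum_{i=1}^{2m}\Pr[f(X)\ne f(X^{(i)})].$$

**Lemma 7.3 (Small cells have little mass).** *Let $p_a=\Pr[f(X)=a]$. For $1\le L\le m$,*
$$\sum_{a:\ p_a\le e^{-L/2}}p_a\le C\sqrt{m/L}\;\mathrm{Inf}(f).$$

*Proof.* Let $F=(\mathbf 1\{f=a\})_a$, and let $\nu_j$ be the squared $L^2$ norm of its degree-$j$ Hermite component. The matrix $X^{(i)}$ is a conditionally independent copy of $X$ given $(I-w_iw_i^\top)X$. Apply (F1) and Lemma 7.2, tensored with the identity on $(\mathbb R^k)^{\otimes j}$. This gives
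$$\mathrm{Inf}(f)\ge c\sum_j\min\{j/m,1\}\,\nu_j.$$
Define $\mathrm{RS}(\phi)=\Pr[f(X)\ne f(X_\phi)]=\sum_j(1-\cos^j\phi)\nu_j$. Since $1-\cos^j\phi\le\min\{1,j\phi^2/2\}$, we have $\mathrm{RS}(\phi)\le C\,\mathrm{Inf}(f)$ for $\phi\le m^{-1/2}$.

Divide the angle $L^{-1/2}$ into $\lceil\sqrt{m/L}\rceil$ equal steps $\phi$. Each pair $(X_{t\phi},X_{(t+1)\phi})$ has the law of $(X,X_\phi)$. A union bound gives
$$\mathrm{RS}(L^{-1/2})\le C\sqrt{m/L}\;\mathrm{Inf}(f).$$
By (F2), a point in a cell with $p_a\le e^{-L/2}$ remains in that cell after this rotation with conditional probability at most $p_a^{1/(4L)}\le e^{-1/8}$. The total mass of these cells is thus at most $\mathrm{RS}(L^{-1/2})/(1-e^{-1/8})$. ∎

### 7.5 The Hard Instance

Each party has $2m$ records. A developer's records are rational symmetric $k\times k$ matrices of spectral norm at most $1$, and $Y(D)$ is their mean. The user's records are the rows of $Z\in\mathbb Q^{2m\times k}$. Put $X=WZ$ and
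$$\Phi(X)=I-(I+X^\top X/k)^{-1},\qquad s_0=\frac1m\langle Y,\Phi(X)\rangle.$$

We have $0\preceq\Phi\preceq I$ and $\operatorname{rank}\Phi\le m$. Hence $|s_0|\le1$, and
$$s_0=\sqrt{k/m}\,\big\langle Y/\sqrt k,\ \Phi/\sqrt m\big\rangle,\tag{5}$$
where both arguments have Frobenius norm at most $1$. Padding each side with its own extra coordinate makes them unit vectors without changing their inner product.

The score is $(2/m)$-stable. Replacing a developer's record changes $Y$ by at most $1/m$ in spectral norm, and so changes $s_0$ by at most $1/m$. Replacing a user's record changes $X$ by a matrix of rank one, and $X^\top X$ by one of rank at most two. By the resolvent identity, the change in $\Phi$ also has rank at most two. Its spectral norm is at most $1$, so its nuclear norm is at most $2$.

**Proposition 7.4.** *There are an integer $K$ and a constant $c_1\in(0,1)$ with the following property. Let $J\ge2$, let $m\ge L\ge K$ be integers with $m\ge\log J$, and put $k=Km\lceil L/\log J\rceil$. If the user's encoder has disclosure risk at most $\eta=c_1\sqrt{L/m}$, then $\mathrm{Reg}_J\ge c_1$ for $s_0$.*

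*Proof.* We take $K$ large and $c_1$ small.

**Step 1: the input distribution.** For a standard Gaussian $G\in\mathbb R^{k\times k}$, obtain $Y$ from $(G+G^\top)/(8\sqrt k)$ by clipping its eigenvalues to $[-1,1]$. Clipping is the Frobenius projection onto a symmetric convex set. So $G\mapsto Y$ is odd and $1/(4\sqrt k)$-Lipschitz.

Draw independent copies $Y_1,\dots,Y_J$ and a uniform index $j^*$. Given these, draw the $m$ rows of $X$ independently from $\mathcal N(0,\Sigma)$, where $\Sigma=I+Y_{j^*}/2$. Developer $j$ holds $2m$ copies of $Y_j$.

Let $W_\perp=[I,\ -O]$ and $\Lambda=\sqrt{3k}/\eta$. The user holds
$$Z(X,\Xi)=\tfrac12W^\top X+\Lambda W_\perp^\top\Xi,$$
where $\Xi$ is an independent standard Gaussian $m\times k$ matrix. Since $WW^\top=2I$ and $WW_\perp^\top=0$, we have $WZ=X$.

Finally, round each record separately into its rational domain by a fixed measurable rule. As $\Phi$ is Lipschitz, the rounding can be fine enough to change each score by at most $1/1200$.

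**Step 2: learnware $j^*$ is best by a constant margin.** Write $Y=Y_{j^*}$. As $k\to\infty$, we have $\|G\|\le4\sqrt k$ with probability tending to one, and then no clipping occurs. Hence $\operatorname{tr}Y/k\to0$ and $\|Y\|_F^2/k\to1/32$ in probability.

Let $\Gamma=XX^\top/k$. For $\lambda\ge0$, we have $|\lambda/(1+\lambda)-\lambda/2|\le|\lambda-1|/2$. Applying this to the eigenvalues of $\Gamma$ gives
$$\Big|s_0-\frac{\operatorname{tr}(XYX^\top)}{2mk}\Big|\le\frac{\|\Gamma-I\|_*}{2m}\le\frac{\|\Gamma-I\|_F}{2\sqrt m}.$$
Since $\|\Sigma\|\le3/2$, Gaussian second moments give
$$\mathbb E\big[\|\Gamma-I\|_F^2/m\ \big|\ Y\big]\le5m/k+(\operatorname{tr}Y/(2k))^2.$$
Given $Y$, the quantity $\operatorname{tr}(XYX^\top)/(2mk)$ has mean $\operatorname{tr}Y/(2k)+\|Y\|_F^2/(4k)$ and variance at most $2/(mk)$. As $k\ge Km$, the score of $j^*$ tends to $1/128$ in probability when $K\to\infty$, uniformly in the other parameters. For large $K$, it exceeds $1/150$ with probability at least $0.95$.

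Given $X$ and $j^*$, every other score is an odd, $1/(4\sqrt{mk})$-Lipschitz function of an independent Gaussian matrix. By (F3), the probability that any of them exceeds $1/300$ is at most $J\exp(-8mk/300^2)$. This is at most $0.05$ for large $K$, since $J\le e^m$.

After rounding, $j^*$ is therefore best by a margin of $1/600$ with probability at least $0.9$. It remains to prove that $\Pr[\hat\jmath=j^*]\le0.7$, which gives regret at least $0.2/600=1/3000$.

**Step 3: the specification defines a stable partition.** Let $Q_X$ be the law of the seed and the user's specification given $X$, averaged over $\Xi$. Since $W^\top W+W_\perp^\top W_\perp=2I$, every $z\in\mathbb R^k$ satisfies
$$Z(X,\Xi)+e_iz^\top=Z\big(X+w_iz^\top,\ \Xi+W_\perp e_iz^\top/(2\Lambda)\big).$$
The left side changes one record of $Z(X,\Xi)$. The right side shifts a standard Gaussian by a matrix of Frobenius norm $\|z\|/(2\Lambda)$. Thus
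$$\mathrm{TV}(Q_X,Q_{X+w_iz^\top})\le\eta+\|z\|/\Lambda.\tag{6}$$

The laws $Q_X$ are mixtures of one countable family, so Lemma 7.1 applies. It gives a random partition $f_\zeta:\mathbb R^{m\times k}\to\mathbb N$, with $\zeta$ independent of the inputs. The dock's view can be simulated from $\zeta$, $f_\zeta(X)$, $Y_1,\dots,Y_J$ and independent coins. We may therefore regard $\hat\jmath$ as a function of these.

For fixed $\zeta$, let $p_a(Y)$ be the probability of cell $a$ when the rows of $X$ have covariance $\Sigma=I+Y/2$. Write $X=X_0\Sigma^{1/2}$ with $X_0$ standard Gaussian. Replacing $X_0$ by $X_0^{(i)}$ adds $w_iz^\top$ to $X$, where $z\sim\mathcal N(0,2\Sigma)$ and so $\mathbb E\|z\|\le\sqrt{3k}$. By (6) and Lemma 7.1,
$$\mathbb E_\zeta\,\mathrm{Inf}\big(X_0\mapsto f_\zeta(X_0\Sigma^{1/2})\big)\le4\eta.$$
Lemma 7.3 now shows that, for every $Y$, the cells with $p_a(Y)\le e^{-L/2}$ have expected total mass at most $Cc_1$.

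Define $\xi_a=(\sqrt{p_a}-e^{-L/2})_+$, so that $\xi_a^2\le p_a$. If $p_a>e^{-L/2}$, then $p_a-\xi_a^2\le2\sqrt{p_a}\,e^{-L/2}\le2p_ae^{-L/4}$. Consequently
$$\mathbb E_{\zeta,Y}\sum_a(p_a-\xi_a^2)\le Cc_1+2e^{-L/4}.\tag{7}$$

**Step 4: large cells carry little information.** Fix $\zeta$. The function $p_a$ is smooth wherever $\Sigma\succ0$. Its derivative in a symmetric direction $\Delta$ with $\|\Delta\|_F=1$ is $p_a\,\mathbb E[S\mid f_\zeta(X)=a]$, where
$$S=\frac12\sum_{i=1}^m(x_i^\top Bx_i-\operatorname{tr}B),\qquad B=\tfrac12\Sigma^{-1/2}\Delta\Sigma^{-1/2},$$
and the $x_i$ are the rows of $X_0$. Since $\Sigma\succeq I/2$, we have $\|B\|_F\le1$. Diagonalize $B$ and use $-\log(1-y)-y\le y^2$ for $|y|\le1/2$. This gives $\log\mathbb Ee^{tS}\le mt^2/2$ for $|t|\le1/2$.

Suppose $p_a\ge e^{-L}$. Jensen's inequality with $t=\frac12\sqrt{L/m}$ gives
$$\mathbb E[S\mid f_\zeta(X)=a]\le\frac{L+mt^2/2}t\le3\sqrt{mL}.$$
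This holds in every direction, so $\|\nabla\sqrt{p_a}\|_F^2\le\frac94mL\,p_a$. Where $p_a<e^{-L}$, the function $\xi_a$ vanishes locally. Apply (F3) to $G\mapsto\xi_a(Y(G))$ and sum over $a$:
$$\sum_a\mathrm{Ent}(\xi_a^2)\le2\cdot\frac1{16k}\cdot\frac94mL\le\frac{\log J}K.\tag{8}$$

**Step 5: identification fails.** Keep $\zeta$ fixed. Let $\Omega_a$ be the event that the dock would select $j^*$ if shown the fixed cell $a$. This event does not involve $X$. Since $j^*$ is independent of $Y_1,\dots,Y_J$ and the coins, $\Pr[\Omega_a]=1/J$. Moreover,
$$\Pr[\hat\jmath=j^*\mid\zeta]=\sum_a\mathbb E\big[p_a(Y_{j^*})\mathbf 1_{\Omega_a}\big].$$
Apply (F4) with $h=\xi_a(Y_{j^*})^2$ and $\psi=\log(J+1)\mathbf 1_{\Omega_a}$, for which $\mathbb Ee^\psi=2$. Sum over $a$, using (8) and $\sum_a\xi_a^2\le1$. Then average over $\zeta$ and add (7). We obtain
$$\Pr[\hat\jmath=j^*]\le\frac{\log2+(\log J)/K}{\log(J+1)}+Cc_1+2e^{-K/4}.$$
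Since $\log2/\log3<0.64$, this is at most $0.7$ for large $K$ and small $c_1\le1/3000$. ∎

### 7.6 Proofs of the Lower Bounds

In both proofs, $2m\le n$ and the score ignores the remaining records.

*Proof of Theorem 4.1.* Let $\eta\le c_1$, let $\tau$ be the minimum in the statement, and set
$$m=\lfloor\tau n/2\rfloor,\qquad L=\max\{K,\lceil m\eta^2/c_1^2\rceil\}.$$
We have $\tau n\ge n^{2/3}(\log J)^{1/3}\ge4^{2/3}\log J$. For large $n$, it follows that $m\ge\max\{K,\log J,\tau n/4\}$. Also $L\le m$ and $\eta\le c_1\sqrt{L/m}$, so Proposition 7.4 applies.

Since $n\eta^2/\log J\le\tau^{-3}$,
$$k/m\le C\big(1+\tau n\eta^2/\log J\big)\le2C\tau^{-2}.$$
Take $\theta=c\tau$, with $c$ small enough that $\theta\sqrt{k/m}\le1$ and $2\theta/m\le1/n$. By (5) and padding, $\theta s_0$ is a $(1/n)$-stable cosine score. Its regret is at least $c_1\theta$. ∎

*Proof of Theorem 4.3.* Take $J=2$ and $\eta\le c_1$. For a small constant $c_2$, set
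$$L_1=\lfloor c_2b\rfloor,\qquad m=\min\{\lfloor n/2\rfloor,\lfloor c_1^2L_1/\eta^2\rfloor\},\qquad L=\min\{L_1,m\}.$$
For large $n$ and $b$, we have $K\le L\le m$ and $\eta\le c_1\sqrt{L/m}$, so Proposition 7.4 applies. Selecting the larger of two estimates has regret at most twice the error. Hence every scheme of risk $\eta$ for $s_0$ has error at least $c_1/2$.

On the other hand, $k/m\le2KL$. By (3) and (5), the rescaled and clipped $b$-bit sign sketch has error at most $\frac\pi2\sqrt{2Kc_2}\le c_1/4$.

Multiply the score by $\theta=m/(2n)$, which makes it $(1/n)$-stable. The two errors then differ by at least $\theta c_1/4\ge c\min\{1,b/(n\eta^2)\}$. ∎
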